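\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{\bf Necessary and Sufficient Conditions for Identifying Correlated Random Coefficient Distributions in Linear Panels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
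\noindent
We study a short linear panel in which some random coefficients may depend on the regressors in any way. The remaining coefficients and the errors are independent of the regressors, and serial dependence is unrestricted. \citet{BPa} identify the density of the correlated coefficients when certain projection directions have full support on a sphere. We find the necessary and sufficient condition on the distribution of the regressors, for regular and irregular designs alike. In regular designs it holds whenever the regressors have a joint density, however small their support. In irregular designs a finite mean can take the place of continuity at the stayers, whereas a moment of lower order in general cannot.

A second result concerns the model in which the errors are the only uncorrelated components. Under a restriction on the zeros of the observed characteristic function, the distribution is identified if and only if no shift of the errors can be absorbed by the coefficients. In regular designs this is the rank condition that identifies the mean. It can hold with finitely many regressor values, and the errors may be uniform or otherwise bounded.
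\end{abstract}

\section{Introduction}

Units that respond differently to a regressor often also differ in the values of that regressor. The correlated random coefficient (CRC) panel model allows for this by leaving the dependence between slopes and regressors unrestricted. \citet{Chamberlain} identifies the mean slope in the \emph{regular} design, which has more periods $T$ than correlated coefficients $p$. \citet{GP} do so in the \emph{irregular} design $T=p$, using \emph{stayers}, the units whose regressor matrix is singular. \citet{AB} recover the whole distribution in the regular design by limiting serial dependence. \citet{BPa}, henceforth BP, recover it in both designs under arbitrary serial dependence, provided that the regressors satisfy a full-support condition. This paper replaces that sufficient condition with necessary and sufficient ones.

We work with the outcome equation of BP,
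\begin{equation}\label{eq:model}
Y_i=X_i\beta_i+W_iD_i,\qquad Y_i\in\R^T,\quad X_i\in\R^{T\times p},\quad W_i\in\R^{T\times d}.
\end{equation}
The vector $D_i$ collects errors and uncorrelated coefficients, and it is independent of $(\beta_i,X_i,W_i)$. The target is the distribution $F_\beta$ of $\beta_i$, and with it the density $f_\beta$ when there is one.

BP first eliminate $\beta_i$ from \eqref{eq:model}, which reveals the characteristic function of $D_i$ along certain lines, and then deconvolve. Their Theorem~1 requires these lines to be dense in $\R^d$. For $d\ge2$ this excludes every design with finite support. It also excludes many continuous designs, such as a scalar regressor that rises over time for every unit when $T=2$.

Our first result, Theorem~\ref{thm:main}, keeps the assumption of BP that the characteristic function of $D_i$ has no zeros. It characterizes the regressor distributions under which $F_\beta$ is always identified, for all $T$, $p$ and $d$. The condition takes an explicit geometric form in all irregular designs, in regular designs with $W_i=I_T$, and in all designs with finite support. One consequence is that the support condition can be dropped altogether in regular designs with continuous regressors, with no assumption of analyticity or moments. Another is that continuity at the stayers can be replaced by $\E\|\beta_i\|<\infty$.

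The counterexamples behind Theorem~\ref{thm:main} use coefficients whose characteristic functions vanish on open sets. Our second result, Theorem~\ref{thm:rank}, excludes such cases by a restriction on the observed distribution, and it allows the characteristic function of $D_i$ to have zeros. For $W_i=I_T$ it shows that location shifts are then the only obstacle to identification. For example, if $X_i$ has full column rank and $\beta_i$ is otherwise unrestricted, $F_\beta$ is identified if and only if
\[
\E\big[I_T-X_i(X_i'X_i)^{-1}X_i'\big]\quad\text{is nonsingular.}
\]
If $T=p$, $X_i$ is bounded and almost surely invertible, and $\beta_i$ is required to have a mean, the condition is $\E\|X_i^{-1}a\|=\infty$ for all $a\ne0$. When $F_\beta$ is not identified, the theorem determines which linear functions of $\beta_i$ have an identified distribution.

The closest earlier work is BP. Besides their main theorem, they observe that an open set of directions is enough when the characteristic function of $D_i$ is analytic. They also give a sufficient condition that matches the frequencies of their two steps. Remark~\ref{rem:BP} compares these results with ours. Other recent work on short panels concerns finite-dimensional parameters. \citet{SU} and \citet{CJR} treat the mean slope in irregular designs. The latter paper identifies it without conditions on the density of $\det X_i$, using a bound on conditional means that resembles the case $r=\infty$ of our Assumption~\ref{a:scale}. \citet{BPb} give necessary and sufficient support conditions for moments of coefficients when those moments do not vary with the regressors.

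Our proofs draw on the deconvolution literature. Studying the ratio of two candidate characteristic functions through a functional equation goes back to \citet{Kotlarski}, and \citet{EW} and \citet{GG} extend his lemma to allow for zeros. \citet{BenMoshe} obtains necessary and sufficient rank conditions in factor models with a fixed loading matrix by differentiating log characteristic functions. Here the information comes from comparing regressor histories, and we use no derivatives. Our counterexamples elaborate on the classical fact that a convolution factor with compactly supported characteristic function cannot be cancelled \citep[Chapter~XV]{Feller}. Related constructions for projections appear in \citet{BMR}. Passing information along chains of support points is an idea used in nonseparable models by \citet{DF}, \citet{Torgovitsky} and \citet{Ishihara}.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:id} states the two theorems and works through examples, and Section~\ref{sec:concl} concludes. Proofs are collected in the Appendix.

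\subsubsection*{Notation}

We write $\col(M)$, $\ker M$, $\adj(M)$ and $M^+$ for the column space, null space, adjugate and Moore--Penrose inverse of a matrix $M$. Norms are Euclidean for vectors and Frobenius for matrices, and $e_j$ is the $j$th coordinate vector. Characteristic functions are denoted by $\varphi$. We set $\inf\emptyset=\infty$, $1/0=\infty$ and $1/\infty=0$. ``Almost every'' refers to the distribution of the regressors.

\section{Model}\label{sec:model}

The leading case of \eqref{eq:model} comes from the equation in levels
\[
y_{it}=\alpha_i+x_{it}'\beta_i+w_{it}'\delta_i+u_{it},\qquad t=0,\dots,T,
\]
with $\delta_i\in\R^q$. Differencing removes $\alpha_i$ and gives $W_i=(\Delta w_i\ \ I_T)$ and $d=q+T$. The vector $D_i$ then stacks $\delta_i$ and the differenced errors. We use this form of $W_i$ only where we say so. From now on we drop the index $i$, write $Z=(X\ \ W)$ with realization $z=(x\ \ w)$, and call the distribution of $Z$ the \emph{design}.

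\begin{assumption}\label{a:ind}
$D$ is independent of $(\beta,Z)$.
\end{assumption}

A \emph{structure} is a pair $(F_D,F_{\beta\mid Z})$. It generates the data through
\begin{equation}\label{eq:factor}
\varphi_{Y\mid Z}(t\mid z)=\varphi_{\beta\mid Z}(x't\mid z)\,\varphi_D(w't),\qquad t\in\R^T.
\end{equation}
Two structures are observationally equivalent if they give the same function $\varphi_{Y\mid Z}(\cdot\mid z)$ for almost every $z$.

To treat both designs at once, we index the model by an exponent $r\in[0,\infty]$ that limits how fast the scale of $\beta$ can vary with $z$. Let $\cL_0$ be the set of nonnegative measurable functions $m$ with $m(Z)<\infty$ almost surely. For $r>0$, let $\cL_r$ consist of those $m$ for which $m(Z)1\{\|Z\|\le M\}$ is in $L^r$ for every $M<\infty$. Define the conditional quantile
\[
Q_\alpha(z)=\inf\{c\ge0:\Pr(\|\beta\|>c\mid Z=z)\le\alpha\}.
\]

\begin{assumption}\label{a:scale}
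$Q_\alpha\in\cL_r$ for every $\alpha\in(0,1)$.
\end{assumption}

For $r=0$ this imposes nothing, and that is the natural choice in regular designs. For $0<r<\infty$ it holds if $\E\|\beta\|^r<\infty$. It holds for all $r\le\infty$, without any moments, if $F_{\beta\mid Z=z}$ is weakly continuous in $z$ on the support of $Z$, because weakly compact families of distributions are tight.

Let $\cP_r$ be the set of structures that satisfy Assumptions~\ref{a:ind} and~\ref{a:scale}. A feature is \emph{identified} at a structure in $\cP_r$ if all observationally equivalent structures in $\cP_r$ share it. The further assumptions in Section~\ref{sec:id} are imposed on the true structure only.

\begin{remark}[Why irregular designs need $r>0$]\label{rem:need}
Let $T=p=1$ and $W=1$, with $X$ uniform on $(-1,1)$. The two structures
\[
D\sim N(0,2),\ \ \beta\mid X\sim N(0,1)
\qquad\text{and}\qquad
D\sim N(0,1),\ \ \beta\mid X\sim N(0,1+X^{-2})
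\]
both give $Y\mid X\sim N(0,2+X^2)$. Both have $\E|\beta|^r<\infty$ for all $r<1$. Both also satisfy the assumptions of BP, if the continuity requirement in their Assumption~5(i) is read as a condition on observables. An argument based on near-stayers therefore needs some bound on $\beta$ near singular histories. Assumption~\ref{a:scale} makes this bound explicit.
\end{remark}

\section{Identification}\label{sec:id}

Equation \eqref{eq:factor} links $\varphi_{\beta\mid Z}(u\mid z)$ to $\varphi_D(w't)$ for every solution $t$ of $x't=u$. BP use solutions of $x't=0$ in their first step, and one solution for each $u$ in their second. We use all solutions, in two ways. First, to learn $\varphi_{\beta\mid Z}(u\mid z)$ it is enough to know $\varphi_D(w't)$ at any one of them. This leads to Section~\ref{sec:main}. Second, if $\varphi_{\beta\mid Z}(u\mid z)\neq0$, then comparing two solutions reveals a ratio of two values of $\varphi_D$. This leads to Section~\ref{sec:rank}.

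\subsection{Identification of the distribution $F_\beta$}\label{sec:main}

We begin with the deconvolution assumption of BP.

\begin{assumption}\label{a:nozero}
$\varphi_D(\xi)\ne0$ for all $\xi\in\R^d$.
\end{assumption}

For an open set $U\subseteq\R^d$, let
\[
\sigma_U(z)=\inf\{\|x't\|:\ t\in\R^T,\ w't\in U\}.
\]
This measures how close the history $z$ comes to eliminating $\beta$ while loading on an error frequency in $U$. We call $U$ \emph{hidden} if $1/\sigma_U\in\cL_r$. In that case Assumption~\ref{a:scale} permits coefficients so dispersed that the first factor in \eqref{eq:factor} is zero whenever $w't\in U$. The \emph{stayer cone} $\cS_r$ is the set of points of $\R^d$ that belong to no hidden set.

\begin{lem}\label{lem:cone}
\begin{enumerate}[label=(\roman*)]
\item Finite unions and nonzero scalar multiples of hidden sets are hidden. The set $\cS_r$ is closed, contains $0$, is stable under scalar multiplication, and increases with $r$.
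\item $\cS_0$ is the smallest closed set that contains $W'\ker X'$ almost surely. If $\|x^+w\|\in\cL_r$, then $\cS_r=\cS_0$, and $\{\xi:\dist(\xi,\cS_0)>\delta\}$ is hidden for every $\delta>0$.
\item Let $T=p$, $0<r<\infty$ and $\rank x_0=p-1$. Then $w_0'\ker x_0'\subseteq\cS_r$ if every neighborhood $O$ of $z_0=(x_0\ \ w_0)$ satisfies
\begin{equation}\label{eq:mass}
\liminf_{\delta\downarrow0}\ \delta^{-r}\Pr(Z\in O,\ |\det X|\le\delta)>0.
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
See Appendix~\ref{app:cone}.
\end{proof}

For $B\subseteq\R^p$, let $\Phi(z,B)=\{w't:x't\in B\}$ be the set of all error frequencies that \eqref{eq:factor} pairs with $B$. Our two conditions involve only the design:
\begin{align}
&\Pr\big(\Phi(Z,B)\subseteq U\big)=0\ \text{ for every open ball $B$ and every hidden set $U$;}\tag{H}\label{H}\\
&\{x't:\ w't\in\cS_r\}\ \text{ is dense in $\R^p$ for almost every $z$.}\tag{S}\label{S}
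\end{align}
Condition \eqref{H} says that the error frequencies paired with a ball can never be hidden all at once. Condition \eqref{S} says that one of them lies in the stayer cone, and it is easier to check.

\begin{thm}\label{thm:main}
Fix any design and any $r\in[0,\infty]$.
\begin{enumerate}[label=(\roman*)]
\item If \eqref{H} holds, then $F_{\beta\mid Z}$, and hence $F_\beta$, is identified at every structure in $\cP_r$ that satisfies Assumption~\ref{a:nozero}.
\item If \eqref{H} fails, then $\cP_r$ contains two observationally equivalent structures that satisfy Assumption~\ref{a:nozero} and have different densities $f_\beta$. In both, $\varphi_{\beta\mid Z}(\cdot\mid z)$ is integrable, and $F_D$ and $F_{\beta\mid Z=z}$ have moments of all orders.
\item Condition \eqref{S} implies \eqref{H}. The two are equivalent in each of the following cases: (a) $T=p$; (b) $W=I_T$ and $\|x^+\|\in\cL_r$, the latter being automatic for $r=0$; (c) $Z$ has finite support.
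\item The value $\varphi_D(\xi)$ is identified at every structure in $\cP_r$ if and only if $\xi\in\cS_r$.
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

By part (iv), full directional support, $\cS_r=\R^d$, is the exact condition for recovering the nuisance distribution $F_D$ at every structure. Much less is needed for $F_\beta$.

\begin{cor}\label{cor:cont}
Let $T>p$. Suppose that the first $T-1$ rows of $X$ have rank $p$ almost surely, and that the last row has a Lebesgue density given the other rows and $W$. Both hold if $X$ has a density given $W$. Then \eqref{S} holds with $r=0$, so that Assumptions~\ref{a:ind} and~\ref{a:nozero} alone identify $F_{\beta\mid Z}$.
\end{cor}

\begin{proof}
See Appendix~\ref{app:cont}.
\end{proof}

\begin{remark}[Comparison with BP]\label{rem:BP}
The first-step directions of BP lie in $W'\ker X'$. In the regular design, their Assumptions~3(i) and~5(ii) therefore give $\cS_0=\R^d$ and $\rank X=p$. These imply \eqref{S}, so their identification result is a special case of Theorem~\ref{thm:main}. Their density and integrability assumptions are not needed.

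In the irregular design they assume that $\det X$ has a density that is continuous and positive at zero. Interpret the distribution of $Z$ among stayers as the weak limit of its distribution given $|\det X|\le\delta$. By the portmanteau theorem, \eqref{eq:mass} holds with $r=1$ on the support of this limit. Their Assumption~3(ii) then gives $\cS_1=\R^d$. Theorem~\ref{thm:main} delivers their conclusion with Assumption~\ref{a:scale} for $r=1$ in place of their continuity requirement. In particular a finite mean suffices, and Remark~\ref{rem:need} shows that the exponent cannot be lowered.

Their Remark~3 notes that it is enough for the closed first-step cone to contain the subspace $w'\tau_2(x)'\R^p$, where $\tau_2(x)$ is a left inverse of $x$. Condition \eqref{S} relaxes this by letting $t$ depend nonlinearly on $u$. Example~\ref{ex:box} shows that the relaxation is essential for Corollary~\ref{cor:cont}.
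\end{remark}

\begin{remark}[Zeros of $\varphi_D$]
Under \eqref{S}, Assumption~\ref{a:nozero} can be weakened to the requirement that, for each $\xi$, the function $s\mapsto\varphi_D(s\xi)$ vanish on no interval. Indeed, if $w't\in\cS_r$, then part (iv) and \eqref{eq:factor} identify $\varphi_{\beta\mid Z}(sx't\mid z)$ for a dense set of $s$, and continuity gives $s=1$. The weaker requirement holds whenever $\|D\|$ has an exponential moment. It admits the uniform and truncated normal errors that BP exclude.
\end{remark}

\subsection{Identification under a rank condition}\label{sec:rank}

We now replace Assumption~\ref{a:nozero} with a restriction on the observed distribution.

\begin{assumption}\label{a:thin}
For every nonempty open set $V\subseteq\R^T$, the function
\[
\kappa_V(z)=\sup_{t\in V}|\varphi_{Y\mid Z}(t\mid z)|
\]
is positive almost everywhere. If $r>0$, then also $1/\kappa_V\in\cL_\infty$.
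\end{assumption}

For $r=0$, this says only that the observed characteristic function vanishes on no open set. For $r>0$, it asks for this uniformly over bounded sets of histories.

When $W=I_T$, both parts hold if $\varphi_D$ vanishes on no open set and $\E[e^{c\|\beta\|}\mid X=x]$ is locally bounded for some $c>0$. To see this, suppose that $\kappa_V(x_n)\to0$ along a bounded sequence. A subsequence of the distributions of $X\beta$ given $X=x_n$ converges to a distribution with an exponential moment. Its characteristic function is real analytic and vanishes on the nonempty open set $V\cap\{\varphi_D\ne0\}$, which is impossible.

For $W=I_T$, define the linear space
\[
\cN_r=\{a\in\R^T:\ a\in\col(X)\text{ almost surely, and }\|x^+a\|\in\cL_r\}.
\]
Its elements are the shifts of $D$ that $\beta$ can absorb, since $X(\beta+X^+a)+(D-a)=Y$. If $a\in\cN_r$, then $|a't|\le\|x^+a\|\,\|x't\|$, so $\{t:|a't|>\delta\}$ is hidden for every $\delta>0$. Hence
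\begin{equation}\label{eq:SN}
\cS_r\subseteq\cN_r^\perp .
\end{equation}

\begin{thm}\label{thm:rank}
Let $W=I_T$ and $r\in[0,\infty]$, with $T$, $p$ and the distribution of $X$ arbitrary. The following statements hold at every structure in $\cP_r$ that satisfies Assumption~\ref{a:thin}.
\begin{enumerate}[label=(\roman*)]
\item $F_\beta$ is identified if and only if $\rank X=p$ almost surely and $\cN_r=\{0\}$.
\item More generally, for any matrix $C$ with $p$ columns, the distribution of $C\beta$ is identified if and only if
\begin{equation}\label{eq:C}
\col(C')\subseteq x'\cN_r^\perp\quad\text{for almost every }x.
\end{equation}
In that case its conditional distribution given $X$ is identified too.
\item $\varphi_D$ is identified on $\cN_r^\perp$, and $F_D$ is identified if and only if $\cN_r=\{0\}$.
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix~\ref{app:rank}.
\end{proof}

Since $\cN_0=\ker\E[I_T-XX^+]$, the condition for $r=0$ is the one under which the method of \citet{Chamberlain} identifies the mean slope in the presence of unrestricted time effects. The corresponding condition of \citet{GP} is that $\E[\adj(X)'\adj(X)\mid\det X=0]$ be nonsingular, which means that the spaces $\ker x'$ of the stayers span $\R^T$. In the setting of Remark~\ref{rem:BP}, this gives $\cN_1=\{0\}$ by \eqref{eq:SN}. In both designs, then, the variation that identifies the mean also identifies the distribution.

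The sufficiency part extends to any $W$, even if the distribution of $D$ depends on $W$.

\begin{cor}\label{cor:W}
Let $W$ be arbitrary, and weaken Assumption~\ref{a:ind}, for all structures, to independence of $D$ and $(\beta,X)$ given $W$. Suppose that Assumptions~\ref{a:scale} and~\ref{a:thin} hold and that $\rank X=p$ almost surely. Suppose also that, for almost every $w$, $\cN_r=\{0\}$ under the distribution of $X$ given $W=w$. Then $F_{\beta\mid Z}$ is identified.
\end{cor}

\begin{proof}
See Appendix~\ref{app:W}.
\end{proof}

\begin{remark}[A closed form]\label{rem:closed}
Let $W=I_T$, $\rank X=p$ and $\cN_0=\{0\}$. The set on which \eqref{eq:factor} holds has probability one, so it contains histories $x_1,\dots,x_m$ with $\sum_j\ker x_j'=\R^T$. Write $t=k_1+\dots+k_m$, where $k_j\in\ker x_j'$ depends linearly on $t$. Put $s_0=0$ and $s_j=k_1+\dots+k_j$. Since $x_j's_j=x_j's_{j-1}$, the coefficient factors cancel and
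\begin{equation}\label{eq:product}
\varphi_D(t)=\prod_{j=1}^m\frac{\varphi_{Y\mid X}(s_j\mid x_j)}{\varphi_{Y\mid X}(s_{j-1}\mid x_j)}
\end{equation}
whenever the denominators are nonzero. They are nonzero for small $t$, so $\varphi_D$ and $\varphi_{\beta\mid X}(\cdot\mid x)$ are always identified near the origin. If $F_{\beta\mid X=x}$ is determined by its moments, it is therefore identified with no restriction on $F_D$.
\end{remark}

\begin{remark}[Normalizing the errors]
Fixing the mean of $D$ does not restore identification throughout the model. If $a\in\cN_r$ and $\varepsilon$ is an independent centered normal variable, then $(\beta+X^+a\varepsilon,\,D)$ and $(\beta,\,D+a\varepsilon)$ are observationally equivalent. For $a\neq0$, their coefficient distributions differ once the variance of $\varepsilon$ is large.
\end{remark}

\subsection{Examples}

Throughout this section $W=(\Delta w\ \ I_T)$, so that $q=0$ means $W=I_T$.

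\subsubsection{Irregular design}

\begin{example}[$T=p=1$, $q=0$]
Let $X\ne0$ almost surely. Here $\sigma_U(x)=|x|\dist(0,U)$, so $\cS_r=\R$ if $1/|x|\notin\cL_r$, and $\cS_r=\{0\}$ otherwise. For $0<r<\infty$, condition \eqref{H} is therefore $\E|X|^{-r}=\infty$. For $r=\infty$, it is that $0$ belong to the support of $X$. If the density of $X$ is of exact order $|x|^{\gamma}$ near zero, the condition is $r\ge1+\gamma$. Thus a scarcity of near-stayers is offset by additional moments of $\beta$.
\end{example}

\begin{example}[$T=p\ge2$, $q=0$]
Let $X$ be invertible almost surely. Then \eqref{S} reads $\cS_r=\R^T$, so a full set of directions is necessary if one maintains only Assumption~\ref{a:nozero}. Under Assumption~\ref{a:thin} it is not.

Suppose that $X$ has a density bounded away from zero in a neighborhood of one singular matrix. This neighborhood contains a matrix $x_0$ of rank $p-1$, together with $gx_0$ for all $g$ near $I_p$. The determinant has a nonzero gradient at these matrices, so \eqref{eq:mass} holds at each of them with $r=1$. Their left null vectors fill an open set. Hence $\cN_1=\{0\}$ by \eqref{eq:SN}, and Theorem~\ref{thm:rank} applies.

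The directions of the stayers need not even span $\R^T$. With $v$ uniform on $(0,1)$, let
\[
X=\begin{pmatrix}v^2&-v\\0&1\end{pmatrix},
\qquad\text{so that}\qquad
X^{-1}a=\begin{pmatrix}a_1v^{-2}+a_2v^{-1}\\a_2\end{pmatrix}.
\]
The support contains one singular matrix, which supplies one direction. Yet $\E\|X^{-1}a\|=\infty$ for all $a\ne0$, so $\cN_1=\{0\}$.
\end{example}

\subsubsection{Regular design}

\begin{example}[$T=3$, $p=2$, $q=0$]\label{ex:box}
Let $X$ be uniform on a small box around a matrix of rank two. Then $\cS_0$ is a narrow cone around a line, and it contains no plane. The support assumption of BP fails, and so does the condition in their Remark~3, for every left inverse. By Theorem~\ref{thm:main}(iv), $F_D$ is not identified in general. Nevertheless, Corollary~\ref{cor:cont} identifies $F_\beta$.
\end{example}

\begin{example}[Finite support]
Now $\cS_r$ is the union of the spaces $\tilde w'\ker\tilde x'$ over the support points $\tilde z$. We have $w't\in\tilde w'\ker\tilde x'$ exactly when $t$ is orthogonal to the columns of $\tilde x$ and of $\Delta w-\Delta\tilde w$. A finite union of subspaces is dense only if one of them is the whole space. Thus \eqref{H} holds if and only if each support point $z$ has a partner $\tilde z$ in the support with
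\[
\rank(x\ \ \tilde x\ \ \Delta w-\Delta\tilde w)=p+\rank(\tilde x\ \ \Delta w-\Delta\tilde w).
\]
For $q=0$ this is $\rank(x\ \ \tilde x)=2p$, which requires $T\ge2p$.

Under Assumption~\ref{a:thin}, with $q=0$ and $\rank X=p$, it is necessary and sufficient that the column spaces of the support points have no common nonzero vector. Each space $\ker x'$ has dimension $T-p$. Hence $\lceil T/(T-p)\rceil$ support points are needed, and that many in general position are enough. They identify $F_\beta$ and the joint distribution of the errors. The range $p<T<2p$ shows that Assumption~\ref{a:thin} cannot be omitted from Theorem~\ref{thm:rank}.
\end{example}

\begin{example}[$T=2$, $p=1$, $q=1$]\label{ex:cycle}
This example explains why Theorem~\ref{thm:rank} is stated for $W=I_T$. Take three support points with $\Delta w_1=0$, $\Delta w_2=e_1$, $\Delta w_3=e_2$, $x_1=(1,c)'$ and $x_2=x_3=(1,1)'$. Suppose that $\varphi_{Y\mid Z}$ has no zeros. Let $g_j$ be the ratio of the functions $\varphi_{\beta\mid Z}(\cdot\mid z_j)$ under two equivalent structures. By \eqref{eq:factor}, $g_j(x_j't)=g_k(x_k't)$ whenever $w_j't=w_k't$. Taking $t$ proportional to $e_2$, $e_1+e_2$ and $e_1$ in turn gives
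\[
g_1(cs)=g_2(s)=g_3(s)=g_1(s),\qquad s\in\R.
\]
If $c=2$, then $g_1(s)=g_1(2^{-n}s)\to1$. So $F_\beta$ is identified although $X$ is a function of $W$, and the condition of Corollary~\ref{cor:W} is not necessary under Assumption~\ref{a:ind}.

If $c=-1$, no shift can be absorbed: $x_jb_j=w_ja$ for all $j$ forces $-b_1=b_2=b_3=b_1$, by the same choices of $t$. However, the quadratic form
\[
h(\xi_0,t_1,t_2)=(t_1-t_2)^2+4\xi_0(t_1+t_2-\xi_0)
\]
satisfies $h(w_j't)=(x_j't)^2$ for all $j$. Starting from standard normal $D$ and $\beta$, we can thus subtract a small multiple $\epsilon h$ from the covariance form of $D$ and add $\epsilon$ to the variance of $\beta$ without changing the data.
\end{example}

\section{Conclusion}\label{sec:concl}

We have characterized the designs that identify the distribution of correlated random coefficients in the model of BP. Full directional support is the exact condition for recovering the distribution of $D$ at every structure, but the coefficient distribution requires less. In regular designs with continuous regressors it requires no support condition. When $W=I_T$ and Assumption~\ref{a:thin} holds, it is identified exactly when no location shift can be absorbed.

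Two questions remain open. For random $W$ under Assumption~\ref{a:thin}, we have only the sufficient condition of Corollary~\ref{cor:W}, and Example~\ref{ex:cycle} shows that an exact condition must account for cycles among histories. We have also not studied estimation. Formula \eqref{eq:product} indicates that there is information on $\varphi_D$ that estimators based on eliminating $\beta$ leave unused.

\appendix

\section{Proofs}

We first record two facts about measurability. For open $U$, the function $\sigma_U$ is upper semicontinuous. For open $U$ and $B$, the set $\{z:\Phi(z,B)\subseteq U\}$ is Borel, because its complement is a projection of the $\sigma$-compact set $\{(z,t):x't\in B,\ w't\notin U\}$.

We abbreviate $\psi_z=\varphi_{\beta\mid Z}(\cdot\mid z)$, and we mark a second structure with an asterisk. Observational equivalence means that, for almost every $z$,
\begin{equation}\label{eq:equiv}
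\psi_z(x't)\,\varphi_D(w't)=\psi_z^*(x't)\,\varphi_D^*(w't)\qquad\text{for all }t.
\end{equation}
If both structures are in $\cP_r$, then $\bar Q_\alpha=1+Q_\alpha+Q_\alpha^*$ is in $\cL_r$. Splitting each expectation at the corresponding quantile gives
\begin{equation}\label{eq:modulus}
\max\big\{|\psi_z(u)-\psi_z(v)|,\ |\psi^*_z(u)-\psi^*_z(v)|\big\}\le\bar Q_\alpha(z)\|u-v\|+2\alpha .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:cone}}\label{app:cone}

(i) We have $\sigma_{U\cup V}=\min(\sigma_U,\sigma_V)$, and $\sigma_{cU}=|c|\sigma_U$ for $c\neq0$. If $0\in U$, then $\sigma_U=0$, so no hidden set contains $0$. Finally, $\cL_r$ decreases with $r$. The claims follow.

(ii) Consider the open sets that are almost surely disjoint from $W'\ker X'$. Their union equals the union of countably many of them. Its complement $K$ is therefore the smallest closed set that contains $W'\ker X'$ almost surely. A hidden set has $\sigma_U(Z)>0$ almost surely, so it is one of these open sets. Hence $K\subseteq\cS_r$ for every $r$.

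Conversely, $t-(x^+)'x't\in\ker x'$. For almost every $z$ and all $t$, this gives
\[
\dist(w't,K)\le\|x^+w\|\,\|x't\|.
\]
The set $U=\{\xi:\dist(\xi,K)>\delta\}$ thus satisfies $1/\sigma_U\le\|x^+w\|/\delta$. If $\|x^+w\|\in\cL_r$, then all these sets are hidden and $\cS_r=K$. This always applies to $r=0$.

(iii) Since $\rank x_0=p-1$, every $k\in\ker x_0'$ equals $\adj(x_0)'\mu$ for some $\mu$. Suppose that a hidden set $U$ contains $w_0'k$. For $z$ in a bounded neighborhood $O$ of $z_0$, the vector $t=\adj(x)'\mu$ satisfies $w't\in U$ and $x't=\det(x)\mu$. Hence $\sigma_U(z)\le\|\mu\|\,|\det x|$ on $O$, and $\E[|\det X|^{-r}1\{Z\in O\}]<\infty$. By dominated convergence, $\delta^{-r}\Pr(Z\in O,\,|\det X|\le\delta)\to0$. This contradicts \eqref{eq:mass}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The counterexamples rely on the following lemma.

\begin{lem}\label{lem:major}
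Let $\epsilon>0$, and let $h_1,h_2$ be real, even Schwartz functions on $\R^n$. There are a number $\eta>0$ and a characteristic function $\gamma\ge0$ such that $\gamma(\xi)=0$ for $\|\xi\|\ge\epsilon$, and such that $\gamma$, $\gamma+\eta h_1$ and $\gamma+\eta h_2$ are Fourier transforms of nonnegative integrable functions with moments of all orders.
\end{lem}

\begin{proof}
Take a smooth, even $\nu\ge0$ supported in $\{\|\xi\|<\epsilon/2\}$, with $\int\nu^2=1$. Then $\gamma_0=\nu*\nu\geq0$ is the characteristic function of a Schwartz density $g_0$ proportional to $|\hat\nu|^2$. Since $g_0(0)>0$, there is $c>0$ with $g_0(y)\ge c$ for $\|y\|\le c$.

The inverse Fourier transforms $\check h_1,\check h_2$ are real Schwartz functions. Put $H=|\check h_1|+|\check h_2|$ and
\[
m_j=2^{-j}+j^n\sup_{\|y\|\ge c(j-1)}H(y),\qquad j\ge1.
\]
These numbers decay faster than any power of $j$. Let $m=\sum_jm_j$. The density
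\[
g(y)=\frac1m\sum_jm_j\,j^{-n}g_0(y/j)
\]
has moments of all orders. Its characteristic function $\gamma(\xi)=m^{-1}\sum_jm_j\gamma_0(j\xi)$ is nonnegative and vanishes for $\|\xi\|\ge\epsilon$. If $c(j-1)\le\|y\|\le cj$, the $j$th term alone gives $g(y)\ge(c/m)H(y)$. With $\eta=c/m$, we obtain $0\le g+\eta\check h_l\le2g$ for $l=1,2$.
\end{proof}

\noindent\emph{Step 1. Equivalent structures can disagree only on hidden sets.}
Take two equivalent structures in $\cP_r$. For $\epsilon\in(0,1)$, define the open set
\[
U_\epsilon=\{\xi:\ |\varphi_D^*(\xi)-\varphi_D(\xi)|>\epsilon|\varphi_D(\xi)|\}.
\]
With $u=x't$ and $\xi=w't$, equation \eqref{eq:equiv} can be rearranged as
\begin{equation}\label{eq:diff}
\psi_z^*(u)\,[\varphi_D^*(\xi)-\varphi_D(\xi)]=\varphi_D(\xi)\,[\psi_z(u)-\psi_z^*(u)].
\end{equation}
Let $\alpha=\epsilon/16$, and suppose that $\|u\|\le\epsilon/(8\bar Q_\alpha(z))$. By \eqref{eq:modulus}, both $\psi_z(u)$ and $\psi_z^*(u)$ are within $\epsilon/4$ of $1$. Then \eqref{eq:diff} gives $|\varphi_D^*(\xi)-\varphi_D(\xi)|\le\frac23\epsilon|\varphi_D(\xi)|$, so $\xi\notin U_\epsilon$. Therefore $1/\sigma_{U_\epsilon}\le8\bar Q_\alpha/\epsilon$, and $U_\epsilon$ is hidden.

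A point of $\cS_r$ lies in no $U_\epsilon$. Hence $\varphi_D^*=\varphi_D$ on $\cS_r$, which is the ``if'' part of (iv).

\medskip
\noindent\emph{Step 2. Proof of (i).}
Suppose that $\psi_Z\ne\psi_Z^*$ with positive probability. Characteristic functions are continuous, and there are countably many rational balls. So there are a ball $B$ and an $\epsilon\in(0,1)$ such that, with positive probability, $|\psi_Z-\psi_Z^*|>\epsilon$ throughout $B$. For such $z$ and any $t$ with $x't\in B$, equation \eqref{eq:diff}, the bound $|\psi^*_z|\le1$ and Assumption~\ref{a:nozero} give $w't\in U_\epsilon$. Thus $\Phi(Z,B)\subseteq U_\epsilon$ with positive probability, contradicting \eqref{H}.

\medskip
\noindent\emph{Step 3. Proof of (ii).}
Let $U$ be hidden, with $\Pr(\Phi(Z,B)\subseteq U)>0$. Replacing $U$ by $U\cup(-U)$, we may take $U$ symmetric. Since $0\notin U$, also $0\notin B$. Choose $\epsilon>0$ and a compact set $A$ of positive probability on which $\Phi(z,B)\subseteq U$, $\sigma_U(z)\ge\epsilon$, and the matrix $z$ has constant rank. Fix a closed ball $B_0\subset B$ of positive radius, and let
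\[
F=\{w't:\ z\in A,\ x't\in B_0\cup(-B_0)\}\subseteq U.
\]
The set $F$ is closed. Indeed, $(u,\xi)=(x't,w't)$ for some $t$ exactly when $(u,\xi)$ lies in the row space of $z$. The projector onto this space is continuous on $A$ because the rank is constant, and $(z,u)$ ranges over a compact set.

Since $0\notin F$, the smooth Urysohn lemma provides a smooth, even $\chi:\R^d\to[0,1]$ that equals $1$ on $F$ and vanishes both outside $U$ and on a ball around $0$.

\smallskip
\noindent\textit{The errors.}
There is an even function $h>0$ such that $h$ and $h\chi$ are Schwartz functions. To construct it, take smooth, even, compactly supported $h^{(j)}\ge0$ that are positive on $\{\|\xi\|\le j\}$. Scale each so that the first $j$ Schwartz seminorms of $h^{(j)}$ and of $h^{(j)}\chi$ are at most $2^{-j}$, and sum over $j$.

Apply Lemma~\ref{lem:major} to $h$ and $h(1+\chi)$, with a radius so small that $\gamma\chi=0$. Then
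\[
\varphi_D=\frac{\gamma+\eta h}{1+\eta h(0)},\qquad
\varphi_D^*=\frac{\gamma+\eta h(1+\chi)}{1+\eta h(0)}=(1+\chi)\,\varphi_D
\]
are strictly positive characteristic functions of distributions with moments of all orders.

\smallskip
\noindent\textit{The coefficients.}
Let $\vartheta\neq0$ be a real, even, smooth function supported in $B_0\cup(-B_0)$. Apply Lemma~\ref{lem:major} to $\vartheta$ and $2\vartheta$ with radius $\epsilon$, obtaining $\gamma_1$ and $\eta_1$. Set
\begin{align*}
&\psi_z=\gamma_1+2\eta_1\vartheta,\qquad\psi_z^*=\gamma_1+\eta_1\vartheta, &&z\in A,\\
&\psi_z(u)=\psi_z^*(u)=\gamma_1\big((1+\epsilon/\sigma_U(z))\,u\big), &&z\notin A,
\end{align*}
ignoring the null set on which $\sigma_U=0$. Because $\vartheta(0)=0$, these are characteristic functions. They have compact support, and the distributions have densities and moments of all orders. Their quantiles are bounded by multiples of $1+1/\sigma_U$, so both structures are in $\cP_r$.

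\smallskip
\noindent\textit{Equivalence.}
Equation \eqref{eq:equiv} reduces to
\[
\psi_z(x't)-\psi_z^*(x't)=\chi(w't)\,\psi_z^*(x't).
\]
If $\chi(w't)\ne0$, then $w't\in U$ and $\|x't\|\ge\sigma_U(z)$, so the $\gamma_1$ term of $\psi_z^*(x't)$ vanishes. For $z\notin A$, both sides are therefore zero. For $z\in A$, the right side is $\eta_1\chi(w't)\vartheta(x't)$. This equals the left side $\eta_1\vartheta(x't)$, because $\vartheta(x't)\ne0$ implies $w't\in F$.

The marginal characteristic functions of $\beta$ differ by $\Pr(Z\in A)\,\eta_1\vartheta\ne0$, which proves (ii).

If $\xi\notin\cS_r$, repeat the construction with a symmetric hidden set $U\ni\xi$, with $F=\{\xi,-\xi\}$, and with $A=\emptyset$ and $\vartheta=0$. It gives equivalent structures with $\varphi_D^*(\xi)=2\varphi_D(\xi)>0$. This completes (iv).

\medskip
\noindent\emph{Step 4. Proof of (iii).}
Condition \eqref{S} says that, almost surely, $\Phi(Z,B)$ meets $\cS_r$ for every open ball $B$. Hidden sets do not meet $\cS_r$, so \eqref{S} implies \eqref{H}.

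Now suppose that \eqref{S} fails. If $\rank X<p$ with positive probability, then some rational ball $B$ has $\Phi(Z,B)=\emptyset$ with positive probability, and \eqref{H} fails with $U=\emptyset$. So let $\rank X=p$ almost surely. There are an open ball $B$, of radius $2\epsilon$ say, and a compact set $A$ of positive probability on which $\rank x=p$ and $\Phi(z,B)\cap\cS_r=\emptyset$. Let $B_0$ be the concentric closed ball of radius $\epsilon$. It suffices to find a hidden set that contains $\Phi(z,B_0)$ for all $z\in A$.

(a) If $T=p$, then $\{w'(x')^{-1}u:z\in A,\,u\in B_0\}$ is compact and disjoint from $\cS_r$. Finitely many hidden sets cover it, and their union is hidden.

(b) Here $\cS_r=\cS_0$. Let $M=\max_A\|x\|$. If $x\in A$, $x't\in B_0$ and $s\in\cS_0$, then $x's\notin B$, so $\|t-s\|\ge\epsilon/M$. Apply Lemma~\ref{lem:cone}(ii) with $\delta=\epsilon/(2M)$.

(c) We may take $A$ to be a single support point $z$. Then $\Phi(z,B_0)=(x^+w)'B_0+w'\ker x'$. For each support point $\tilde z$, the compact set $(x^+w)'B_0$ is disjoint from the subspace $w'\ker x'+\tilde w'\ker\tilde x'$, and hence at positive distance from it. So $\Phi(z,B_0)$ is at positive distance from the finite union $\cS_0$, and Lemma~\ref{lem:cone}(ii) applies. \qed

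\subsection{Proof of Corollary~\ref{cor:cont}}\label{app:cont}

Let $E$ be a Borel set of probability one on which $w'\ker x'\subseteq\cS_0$ and the first $T-1$ rows of $x$ have rank $p$. Consider the sections of $E$ obtained by fixing $w$ and those rows. By the Lebesgue density theorem and the existence of a conditional density, for almost every $z$ the last row of $x$ is a density point of its section.

Fix such a $z\in E$ and any $u\in\R^p$. Write $x_T'$ for the last row of $x$. For each $\epsilon>0$, the ball of radius $\epsilon s$ around $x_T-su$ occupies a fixed fraction of the ball of radius $(\|u\|+\epsilon)s$ around $x_T$. It therefore meets the section for all small $s>0$. Consequently there are $s_n\downarrow0$ and $u_n\to u$ such that $x_n=x-s_ne_Tu_n'$ satisfies $(x_n\ \ w)\in E$.

By the rank assumption, there is $k\in\ker x'$ with last coordinate $1$. Put
\[
t_n=k/s_n+x_n(x_n'x_n)^{-1}u_n .
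\]
Since $x_n'k=-s_nu_n$, we have $x_n't_n=0$, and so $w't_n\in\cS_0$. Moreover, $x't_n=x'x_n(x_n'x_n)^{-1}u_n\to u$. This proves \eqref{S}, and Theorem~\ref{thm:main} gives the rest. \qed

\subsection{Proof of Theorem~\ref{thm:rank}}\label{app:rank}

Take a structure in $\cP_r$ that is equivalent to the true one. We work on a set of histories $x$ of probability one on which \eqref{eq:equiv} holds and $\kappa_V(x)>0$ for all rational balls $V$, hence for all nonempty open $V$.

The open set $\Omega=\{\varphi_D\varphi_D^*\ne0\}$ contains $0$. It is dense, because it contains every point at which $\varphi_{Y\mid X}(\cdot\mid x)$ is nonzero. On $\Omega$, the ratio $\rho=\varphi_D^*/\varphi_D$ is continuous and
\begin{equation}\label{eq:rho}
\psi_x(x't)=\rho(t)\,\psi_x^*(x't).
\end{equation}

\noindent\emph{Step 1. The periods of $\rho$ form a group.}
Let $G$ be the set of $k\in\R^T$ such that $\rho(t+k)=\rho(t)$ whenever $t$ and $t+k$ are in $\Omega$. Clearly $0\in G$ and $G=-G$.

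Let $k,l\in G$, and let $t$ and $t+k+l$ be in $\Omega$. Finite intersections of dense open sets are dense. So there are $t_n\to t$ with $t_n$, $t_n+k$ and $t_n+k+l$ all in $\Omega$. Then $\rho(t_n+k+l)=\rho(t_n)$, and passing to the limit shows that $k+l\in G$.

Thus $G$ is a group. The sum $L$ of all linear subspaces contained in $G$ is therefore contained in $G$.

\medskip
\noindent\emph{Step 2. For each $e\notin L$, some hidden set contains $e+L$.}
By the definition of $L$, there is $s\ne0$ with $se\notin G$. So $\rho(t_0+se)\ne\rho(t_0)$ for some $t_0$ with $t_0,t_0+se\in\Omega$. By continuity, there are open sets $V\ni t_0$ and $O\ni se$, with $V$ and $V+O$ contained in $\Omega$, and constants $\epsilon,K>0$ such that
\[
|\rho(t+k)-\rho(t)|\ge\epsilon\quad\text{and}\quad|\rho(t+k)|\le K\qquad\text{for }t\in V,\ k\in O.
\]
Fix $k\in O$ and $l\in L$, and put $v=x'(k+l)$. If $t\in V$ and $t+k+l\in\Omega$, then \eqref{eq:rho} and $l\in G$ give
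\[
\psi_x(x't+v)=\rho(t+k)\,\psi_x^*(x't+v).
\]
Such $t$ are dense in $V$, so the equality holds for all $t\in V$. Combining it with \eqref{eq:rho} at $t$ yields
\begin{align*}
\psi_x^*(x't)\,[\rho(t)-\rho(t+k)]
={}&[\psi_x(x't)-\psi_x(x't+v)]\\
&+\rho(t+k)\,[\psi_x^*(x't+v)-\psi_x^*(x't)].
\end{align*}
The left side has modulus at least $\epsilon|\varphi_{Y\mid X}(t\mid x)|$, and the right side is controlled by \eqref{eq:modulus}. Taking the supremum over $t\in V$ and the infimum over $k$ and $l$, we obtain
\begin{equation}\label{eq:key}
\epsilon\,\kappa_V(x)\le(1+K)\big[\bar Q_\alpha(x)\,\sigma_{O+L}(x)+2\alpha\big]\qquad\text{for all }\alpha\in(0,1).
\end{equation}

If $\sigma_{O+L}(x)$ were zero, letting $\alpha\to0$ would contradict $\kappa_V(x)>0$. So the open set $O+L$ is hidden when $r=0$.

Let $r>0$ and fix $M$. By Assumption~\ref{a:thin}, there is $c>0$ with $\kappa_V\ge c$ almost everywhere on $\{\|x\|\le M\}$. Choose $\alpha$ with $4\alpha(1+K)\le\epsilon c$. Then \eqref{eq:key} gives $1/\sigma_{O+L}\le2(1+K)\bar Q_\alpha/(\epsilon c)$ on that set. As $M$ is arbitrary, $O+L$ is again hidden.

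By Lemma~\ref{lem:cone}(i), the set $s^{-1}O+L$ is hidden, and it contains $e+L$.

\medskip
\noindent\emph{Step 3. $\cN_r^\perp\subseteq L$.}
We may assume that $L\ne\R^T$. The unit sphere $\Sigma$ of $L^\perp$ is compact, so finitely many of the sets from Step~2 cover it. Each is invariant under translation by $L$. Their union $U$ is thus a hidden set that contains $\Sigma+L$.

Let $P$ be the orthogonal projector onto $L^\perp$. If $Pt\ne0$, then $t/\|Pt\|\in U$. Hence $\|Pt\|\le\|x't\|/\sigma_U(x)$ for all $t$. For $a\in L^\perp$ and almost every $x$, it follows that
\[
|a't|\le\|a\|\,\|x't\|/\sigma_U(x)\qquad\text{for all }t.
\]
In particular $a$ is orthogonal to $\ker x'$, so $a=xb$ with $b=x^+a$. Since $b\in\col(x')$, we may choose $t$ with $x't=b$. Then $a't=\|b\|^2$, and the inequality gives $\|x^+a\|\le\|a\|/\sigma_U(x)$. So $a\in\cN_r$. We have shown that $L^\perp\subseteq\cN_r$, which is the claim.

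\medskip
\noindent\emph{Step 4. Sufficiency.}
Let $t\in\cN_r^\perp$, so that $t\in G$. Choose $\tau_n\to0$ with $\tau_n$ and $t+\tau_n$ in $\Omega$. Then $\rho(t+\tau_n)=\rho(\tau_n)\to1$. Evaluating $\varphi_D^*=\rho\varphi_D$ and \eqref{eq:rho} at $t+\tau_n$ and taking limits gives
\[
\varphi_D^*(t)=\varphi_D(t),\qquad\psi_x^*(x't)=\psi_x(x't).
\]
The first equality proves the sufficiency statements in (iii). Under \eqref{eq:C}, every vector $C'v$ equals $x't$ for some $t\in\cN_r^\perp$. The second equality then identifies the conditional characteristic function of $C\beta$.

\medskip
\noindent\emph{Step 5. Necessity.}
Let $a_1,\dots,a_m$ be a basis of $\cN_r$. For almost every $x$ we have $\cN_r\subseteq\col(x)$, and
\begin{equation}\label{eq:perp}
(x'\cN_r^\perp)^\perp=\{b\in\R^p:\ xb\in\cN_r\}.
\end{equation}
This space is spanned by $x^+a_1,\dots,x^+a_m$ and the columns of $I_p-x^+x$. If \eqref{eq:C} fails, one of these finitely many functions of $x$, call it $b(x)$, has $\Pr(Cb(X)\ne0)>0$. It satisfies $\|b\|\in\cL_r$, and $Xb(X)$ is almost surely equal to a constant $a$.

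For every $s\in\R$, the pair $(\beta+sb(X),\,D-sa)$ defines an equivalent structure in $\cP_r$. Suppose that $C\beta+sCb(X)$ had the distribution of $C\beta$ for all $s$. Dividing by $s$ and letting $s\to\infty$ would give $Cb(X)=0$ almost surely, a contradiction. This proves (ii).

Likewise, if $0\ne a\in\cN_r$, the equivalent pair $(\beta+X^+a,\,D-a)$ has a different error distribution. This completes (iii).

Finally, for $C=I_p$, condition \eqref{eq:C} says that the space \eqref{eq:perp} is trivial almost surely. Because $\cN_r\subseteq\col(x)$, this means that $\ker x=\{0\}$ and $\cN_r=\{0\}$, which proves (i). \qed

\subsection{Proof of Corollary~\ref{cor:W}}\label{app:W}

Take two equivalent structures and condition on $W=w$. Each becomes a model of the form covered by Theorem~\ref{thm:rank}, with error $wD$, and for almost every $w$ the two remain equivalent. Assumptions~\ref{a:scale} and~\ref{a:thin} reduce to countably many conditions, indexed by rational $\alpha$, integer $M$ and rational balls $V$. By Fubini's theorem, all of them hold under the conditional distribution for almost every $w$. Theorem~\ref{thm:rank} then shows that the two conditional distributions of $\beta$ given $(X,W)$ agree almost surely. \qed

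\begin{thebibliography}{99}

\bibitem[Arellano and Bonhomme(2012)]{AB}
Arellano, M. and S. Bonhomme (2012). Identifying distributional characteristics in random coefficients panel data models. \emph{Review of Economic Studies} 79, 987--1020.

\bibitem[B\'elisle et al.(1997)]{BMR}
B\'elisle, C., J.-C. Mass\'e and T. Ransford (1997). When is a probability measure determined by infinitely many projections? \emph{Annals of Probability} 25, 767--786.

\bibitem[Ben-Moshe(2018)]{BenMoshe}
Ben-Moshe, D. (2018). Identification of joint distributions in dependent factor models. \emph{Econometric Theory} 34, 134--165.

\bibitem[Botosaru and Powell(2026a)]{BPa}
Botosaru, I. and J. L. Powell (2026a). Correlated random coefficient distributions in linear panel models. arXiv:2605.21367.

\bibitem[Botosaru and Powell(2026b)]{BPb}
Botosaru, I. and J. L. Powell (2026b). Moments of random coefficients in short panels. arXiv:2608.31085.

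\bibitem[Chamberlain(1992)]{Chamberlain}
Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. \emph{Econometrica} 60, 567--596.

\bibitem[Chen et al.(2026)]{CJR}
Chen, Y., H. Jin and Y. Ren (2026). Local polynomial estimation in irregular correlated random coefficient panel data models. arXiv:2610.32846.

\bibitem[D'Haultf{\oe}uille and F\'evrier(2015)]{DF}
D'Haultf{\oe}uille, X. and P. F\'evrier (2015). Identification of nonseparable triangular models with discrete instruments. \emph{Econometrica} 83, 1199--1210.

\bibitem[Evdokimov and White(2012)]{EW}
Evdokimov, K. and H. White (2012). Some extensions of a lemma of Kotlarski. \emph{Econometric Theory} 28, 925--932.

\bibitem[Feller(1971)]{Feller}
Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Volume II, 2nd edition. Wiley.

\bibitem[Gaillac and Gautier(2021)]{GG}
Gaillac, C. and E. Gautier (2021). Nonparametric classes for identification in random coefficients models when regressors have limited variation. arXiv:2105.11720.

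\bibitem[Graham and Powell(2012)]{GP}
Graham, B. S. and J. L. Powell (2012). Identification and estimation of average partial effects in ``irregular'' correlated random coefficient panel data models. \emph{Econometrica} 80, 2105--2152.

\bibitem[Ishihara(2020)]{Ishihara}
Ishihara, T. (2020). Identification and estimation of time-varying nonseparable panel data models without stayers. \emph{Journal of Econometrics} 215, 184--208.

\bibitem[Kotlarski(1967)]{Kotlarski}
Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. \emph{Pacific Journal of Mathematics} 20, 69--76.

\bibitem[Sasaki and Ura(2021)]{SU}
Sasaki, Y. and T. Ura (2021). Slow movers in panel data. arXiv:2110.12041.

\bibitem[Torgovitsky(2015)]{Torgovitsky}
Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. \emph{Econometrica} 83, 1185--1197.

\end{thebibliography}

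\end{document}
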